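# Dimension-free stability for perturbed dictionaries and measurement matrices under a restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of signals that are nearly $s$-sparse in a Parseval frame of $n$ vectors when both the frame and the measurement matrix are known only approximately. The bound of Aldroubi, Chen and Powell for $\ell^q$ analysis minimization, $0<q\le1$, multiplies both perturbations by $(n/s)^{1/q-1/2}$. We show that this factor is unavoidable for that program, and we give another $\ell^q$ program for which it disappears. Suppose that the restricted isometry constant lies at least $\gamma$ below the critical value for unperturbed $\ell^q$ minimization. Suppose also that the perturbations of the frame and of the measured frame, tested on sparse vectors only, total at most $\gamma/100$. Then their contribution to the error is linear, with a constant depending only on $q$ and $\gamma$. Lower bounds valid for all decoders show that this order is optimal. Non-tight frames are treated under a stronger isometry hypothesis.

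*Keywords:* Compressed sensing, redundant dictionary, dictionary mismatch, stability, lower bounds

## 1. Introduction

Suppose that $z_0\in\mathbb R^d$ is observed through $y=Bz_0+e\in\mathbb R^m$ with $\|e\|_2\le\epsilon$, and that its coefficients $D^*z_0$ in a $d\times n$ dictionary $D$ are nearly $s$-sparse. For Parseval frames ($DD^*=I$), Candès, Eldar, Needell and Randall [7] proved stable recovery under a restricted isometry property adapted to $D$, the D-RIP.

Often one has only approximations $A$ of $B$ and $\widetilde D$ of $D$. For this situation Aldroubi, Chen and Powell [1] studied the analysis program
$$\widetilde z\in\arg\min\|\widetilde D^*z\|_q^q\quad\text{subject to }\|Az-y\|_2\le\epsilon,\qquad 0<q\le1.\tag{1.1}$$
Let $\sigma_s(x)_q$ be the $\ell^q$ error of best $s$-term approximation, and put $\bar\sigma(x)=s^{1/2-1/q}\sigma_s(x)_q$. Let $\nu_A$ be the least positive singular value of $A$. Theorem 3.4 of [1] assumes that $D$ is Parseval, that $A$ has full rank and a suitable D-RIP of order $7s$, and that $\|\widetilde D-D\|_{op}\lesssim(s/n)^{1/q-1/2}$. Its conclusion is
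$$\|\widetilde z-z_0\|_2\lesssim\epsilon+\bar\sigma(D^*z_0)+\Big(\frac ns\Big)^{1/q-1/2}\Big(\|\widetilde D-D\|_{op}+\frac{\|A-B\|_{op}}{\nu_A}\Big)\|z_0\|_2.\tag{1.2}$$
Theorem 3.1 of [1] is an analogue under a null space property, with the factor $n^{1/q-1/2}$. For large $n$, these results tolerate only very small errors in the dictionary.

The isometry conditions for the unperturbed problem have since been sharpened, both for bases [6,19] and for tight frames [2,18]. Errors in the measurement matrix are also well studied for bases. Herman and Strohmer [14] and Rosenbaum and Tsybakov [16] pass a bound on this error to the decoder. Such a bound can be dispensed with by using a quotient property [4] or an unsquared residual penalty [3,15].

Less is known about errors in a redundant dictionary. Chen, Wang and Wang [9, Theorem 8.1] give a signal-dependent estimate for $\ell^1$ synthesis. We know of no result that removes the dimensional factor from the dictionary term in (1.2), or that decides whether it is needed.

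### 1.1. Overview and main results

Our main result, Theorem 3.1, concerns a penalized $\ell^q$ program for Parseval frames. It improves on (1.2) in three ways.

- The factors $(n/s)^{1/q-1/2}$ and $1/\nu_A$ are absent.
- The perturbations $\widetilde D-D$ and $A(\widetilde D-D)$ need to be small only on sparse vectors, and the tolerance does not depend on the dimensions.
- The D-RIP constant may be any number below the critical constant $\delta^*$ of ordinary $\ell^q$ minimization. Every isometry condition of the form $\delta_k<c$ with $k\ge s$ that guarantees exact recovery therefore transfers without loss. We do not compute $\delta^*$.

For example, let $A$ be Gaussian, independent of $D$ and $\widetilde D$, with $m\gtrsim s\log(en/s)$. Let $\eta\le1/500$ be the largest operator norm of $2s$ columns of $\widetilde D-D$. Then, with high probability,
$$\|\widetilde z-z_0\|_2\le C_q\big(\epsilon+\bar\sigma(D^*z_0)+\|(A-B)z_0\|_2+\eta\|z_0\|_2\big).$$

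Theorem 3.3 is a version for non-tight frames, which needs an approximate dual frame and a stronger isometry hypothesis. Theorem 3.4 enlarges the range of validity of (1.2) for the original program (1.1). Theorem 3.5 shows that the factor in (1.2) cannot be removed for (1.1), so a change of program is necessary. Theorem 3.6 gives lower bounds for arbitrary decoders.

Section 2 fixes notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Background

Throughout, $0<q\le1$ and $1\le s\le k\le n$. All vectors are real, $\Sigma_k$ is the set of $k$-sparse vectors, and $v_T$ is the restriction of $v$ to $T$. A *Gaussian* matrix has $m$ rows and independent $\mathcal N(0,1/m)$ entries.

### 2.1. The restricted isometry property

For a vector $v$ and a matrix $X$ with $n$ columns, put
$$\|v\|_{(k)}=\max_{|T|\le k}\|v_T\|_2,\qquad \|X\|_{[k]}=\max\{\|Xx\|_2:\ x\in\Sigma_k,\ \|x\|_2=1\}.$$
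The second norm is the one used in [14]. Duality and splitting into blocks give
$$\|X^*w\|_{(k)}\le\|X\|_{[k]}\|w\|_2,\qquad \|X\|_{[k]}\le\|X\|_{op}\le\lceil n/k\rceil^{1/2}\|X\|_{[k]}.\tag{2.1}$$

A matrix $A$ has the *$X$-RIP* of order $k$ with constant $\delta$ if
$$\big|\|AXx\|_2^2-\|Xx\|_2^2\big|\le\delta\|Xx\|_2^2\qquad(x\in\Sigma_k).$$
For $X=I$, the least such $\delta$ is written $\delta_k(A)$. For fixed $X$ and $0<\delta<1$, a Gaussian matrix has the $X$-RIP with probability at least $1-2e^{-c\delta^2m}$ once $m\ge C\delta^{-2}k\log(en/k)$; see [7].

### 2.2. The null space property

A matrix $A$ has the *$D$-NSP$_q$* of order $s$ if
$$\|(D^*h)_T\|_q^q<\|(D^*h)_{T^c}\|_q^q\qquad(h\in\ker A\setminus\{0\},\ |T|\le s).$$
The supremum of the ratio of the two sides is the *null space constant*. For $D=I$ we write NSP$_q$. This property is equivalent to exact recovery of all $s$-sparse vectors by $\ell^q$ minimization. Define
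$$\delta^*=\delta^*(k,s,q)=\inf\{\delta_k(M):\ M\text{ is a matrix of any size without NSP}_q\text{ of order }s\}.$$
The zero matrix shows that $\delta^*\le1$. Published recovery theorems are lower bounds on $\delta^*$:

- $\delta^*\ge\sqrt{1-s/k}$ for $k\ge4s/3$, by [6] and the implication NSP$_1\Rightarrow$ NSP$_q$ of [13].
- $\delta^*(2s,s,q)\ge\theta/(2-q-\theta)$, where $\theta>0$ solves $\frac q2\theta^{2/q}+\theta=1-\frac q2$ [19].
- $\delta^*(7s,s,q)\ge\dfrac{6-3(2/3)^{2/q-2}}{6-(2/3)^{2/q-2}}$, by [1, Theorem 3.4].

## 3. Main theorems

We use the following set-up.

- $D$ is the dictionary in which the signal is compressible.
- $A_0$ is an $m\times d$ reference matrix satisfying the D-RIP. One may take $A_0=A$ or $A_0=B$.
- The decoder is given $y$, $A$ and $\widetilde D$, together with the parameters $q,s,k,\gamma$.

Put
$$H=\widetilde D^*A^*A\widetilde D+I-\widetilde D^*\widetilde D,\qquad b=\widetilde D^*A^*y.$$
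The reconstruction is $\widetilde z=\widetilde D\widetilde x$, where
$$\widetilde x\in\arg\min_{x\in\mathbb R^n}\ \|x\|_q^q+(7/\gamma)^q s^{1-q/2}\|Hx-b\|_{(k)}^q.\tag{3.1}$$
Minimizers exist by coercivity, and the program is convex when $q=1$.

The ingredients of (3.1) have precedents. The vector $Hx-b$ is the gradient used in the balanced framelet method [5] and in Foucart's thresholding algorithms [12]. Measuring it on few coordinates follows the Dantzig selector [8], and the unsquared penalty follows [3,15]. What matters here is that the $k\times k$ submatrices of $H$ depend only on small sets of columns of $\widetilde D$ and $A\widetilde D$.

**Theorem 3.1.** *Let $D$ be a Parseval frame and let $\gamma>0$. Suppose that $A_0$ has the D-RIP of order $k$ with constant $\delta\le\delta^*(k,s,q)-\gamma$, and that*
$$\omega:=\|\widetilde D-D\|_{[k]}+\|A\widetilde D-A_0D\|_{[k]}\le\gamma/100.$$
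*Then, for all $z_0\in\mathbb R^d$ and $y\in\mathbb R^m$, every reconstruction given by (3.1) satisfies*
$$\|\widetilde z-z_0\|_2\le C(q,\gamma)\big(\|y-A_0z_0\|_2+\bar\sigma(D^*z_0)+\omega\|z_0\|_2\big),\tag{3.2}$$
*where $C(q,\gamma)=30\gamma^{-1}\big(320/(q\gamma)\big)^{1/q}$.*

To compare with (1.2), take $A_0=A$. Then $\|y-Az_0\|_2\le\epsilon+\|(A-B)z_0\|_2$ and
$$\omega\le(1+\|A\|_{op})\|\widetilde D-D\|_{op},\qquad \nu_A\le\|A\|_{op}=\|AD\|_{op}\le2\sqrt{n/s}.\tag{3.3}$$
Thus, up to constants depending on $q$ and $\gamma$, the hypothesis is never stronger than in [1] and the bound is never larger.

The hypothesis can be far weaker. The $d\times d$ matrix with all entries equal to $t/d$ has operator norm $t$, but its restricted norm is only $t\sqrt{k/d}$.

**Corollary 3.2.** *Fix a Parseval frame $D$ with $n\ge2s$ and a matrix $\widetilde D$ with $\eta:=\|\widetilde D-D\|_{[2s]}\le1/500$. Let $A$ be Gaussian with $m\ge Cs\log(en/s)$, and use (3.1) with $k=2s$ and $\gamma=1/2$. With probability at least $1-2e^{-cm}$, the bound*
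$$\|\widetilde z-z_0\|_2\le C_q\big(\epsilon+\bar\sigma(D^*z_0)+\|(A-B)z_0\|_2+\eta\|z_0\|_2\big)$$
*holds for all $z_0$, $B$, $\epsilon$ and $y$ with $\|y-Bz_0\|_2\le\epsilon$.*

For a non-tight frame, the decoder also needs an approximation $\widetilde F$ of a dual frame. We rescale so that $\|D\|_{op}\le1$. For the canonical dual, $\kappa$ below may then be taken to be the condition number of $D$, provided $\|D\|_{op}=1$.

**Theorem 3.3.** *Let $FD^*=I$, $\|D\|_{op}\le1$ and $\|F\|_{op}\le\kappa$. Suppose that $A$ has the $[D\ F]$-RIP of order $2s$ with constant $1/(20\kappa)$. Put $E=\widetilde D-D$ and $E'=\widetilde F-F$, and assume*
$$\omega:=\kappa\big(\|E\|_{[s]}+\|AE\|_{[s]}\big)+\|E'\|_{[s]}+\|AE'\|_{[s]}\le1/100.$$
*Solve (3.1) with $k=s$, $\gamma=1$ and $H=\widetilde D^*A^*A\widetilde F+I-\widetilde D^*\widetilde F$. Then, for all $z_0$ and $y$,*
$$\|\widetilde F\widetilde x-z_0\|_2\le\kappa\,C(q,1)\big(\|y-Az_0\|_2+\bar\sigma(D^*z_0)+\omega\|z_0\|_2\big).$$

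We now return to the program (1.1).

**Theorem 3.4.** *Let $D$ be Parseval, and let $A$ have the D-RIP of order $k$ with constant $\delta\le\delta^*-\gamma$, where $\gamma>0$. Put $L=\max\{1,\|A\|_{op}\}$ and suppose that $\|\widetilde D-D\|_{op}\le\gamma/(20L)$. Then $A$ has the $\widetilde D$-NSP$_q$ of order $s$. Moreover, every solution $\widetilde z$ and every feasible point $z$ of (1.1) satisfy*
$$\|\widetilde z-z\|_2\le\frac{36}{\gamma}\epsilon+2\Big(\frac{160}{q\gamma}\Big)^{1/q}\bar\sigma(\widetilde D^*z).$$
*If $A$ has full row rank and $\|y-Bz_0\|_2\le\epsilon$, then (1.2) holds with a constant depending only on $q$ and $\gamma$.*

By (3.3), the admissible radius is at least $\frac\gamma{40}\sqrt{s/n}$ for every $q$, compared with the order $(s/n)^{1/q-1/2}$ in [1]. Under the D-RIP, this also gives a quantitative answer to the question in [1, Remark 3.5(iv)].

The factor in the error bound, however, cannot be improved for (1.1).

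**Theorem 3.5.** *(a) Let $0<\delta<1$, $\ell=\lceil k/\delta\rceil$, $n\ge4\ell$, $D=I_n$ and $z_0=e_1$. There is a matrix $A$ with orthonormal rows and $\delta_k(A)\le\delta$ with the following property. For all $\eta,\zeta\ge0$ there are $\widetilde D$ and $B$ with $\|\widetilde D-D\|_{op}=\eta$ and $\|A-B\|_{op}\le\zeta$ such that (1.1), with $y=Bz_0$ and $\epsilon=0$, has a unique solution, and*
$$\|\widetilde z-z_0\|_2\ge2^{-1/q}\Big(\frac n{2\ell}\Big)^{1/q-1/2}(\eta+\zeta).$$

*(b) Let $d\ge4m+2$, let $r\ge2$ be even, and put $n=d-1+r$. Let $\eta\ge2^{3+1/q}(4m/r)^{1/q-1/2}$. There are a $d\times n$ Parseval frame $D$ with $D^*e_1\in\Sigma_1$ and a matrix $\widetilde D$ with $\|\widetilde D-D\|_{op}=\eta$ such that the following holds for Gaussian $A$ with probability at least $1-2e^{-m/8}$. For $y=Ae_1$ and every $\epsilon\ge0$, every solution of (1.1) satisfies $\|\widetilde z-e_1\|_2\ge1/2$.*

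In the last theorem, a *decoder* is any map from triples $(y,A,\widetilde D)$ to $\mathbb R^d$.

**Theorem 3.6.** *Fix a decoder.*

*(a) Let $d\ge2$ and $0<t\le1$. Let $D$ be Parseval, and let $A$ and $z_0$ be arbitrary. There is an orthogonal $U$ such that the data $(Az_0,A,D)$ arise without noise from the matrix $A_0=AU^*$, the frame $UD$ and the signal $Uz_0$, with $\omega\le t$, and the decoder's error is at least $t\|z_0\|_2/2$. The D-RIP constant and the signal's coefficients do not depend on $U$.*

*(b) Let $A$ be any $m\times d$ matrix with $m\le d/2$, and let $0<\eta\le\sqrt{m/d}$. There are an orthogonal $D$ with $\|D-I\|_{op}\le\eta$ and a nonzero $z_0$ with $D^*z_0\in\Sigma_1$ such that the error on the data $(Az_0,A,I)$ is at least*
$$\tfrac16\sqrt{d/m}\,\eta\|z_0\|_2.$$
*Also, $A$ fails the $\widetilde D$-NSP$_q$ for some $\widetilde D$ with $\|\widetilde D-I\|_{op}\le\sqrt{2m/d}$.*

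*(c) Let $r\ge\max\{4s,17\}$ and $n=r+1$. There are a $1\times2$ matrix $A$ with $\nu_A=1$ and a $2\times n$ Parseval frame $\widetilde D$ with the following property. Choose one of the quantities $\|e\|_2$, $\|A-B\|_{op}$, $\|\widetilde D-D\|_{op}$, and a sufficiently small $\rho>0$. Then there is an instance in which the chosen quantity is at most $\rho$, the other two vanish, and the error is at least*
$$4^{-1-1/q}r^{1/q-1/2}\rho.$$
*In this instance $D$ is Parseval, $A$ has the $D$-NSP$_q$ of order $s$ with constant at most $2/3$, $D^*z_0\in\Sigma_1$, and $\|z_0\|_2\le1$.*

**Remark 3.7.**

(i) The threshold $\delta^*$ cannot be raised in Theorem 3.1 or Theorem 3.4. For any $\delta>\delta^*$, some $M$ with $\delta_k(M)<\delta$ has a nonzero kernel vector $u$ with $\|u_{T^c}\|_q\le\|u_T\|_q$ and $|T|\le s$. Take $A=A_0=M$, $D=\widetilde D=I$ and $y=Mu_T$. In both programs, $-u_{T^c}$ is at least as good as $u_T$.

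(ii) The frame in Theorem 3.5(b) satisfies $D\Sigma_{2s}\subset\Sigma_{2s}$, and $\omega\le3\eta$ on the event in its proof. Suppose that $m\ge Cs\log(ed/s)$ and $\eta\le1/600$. With high probability, (3.1) then has error at most $C_q\eta$ for every $r$, whereas (1.1) has error at least $1/2$ for large $r$.

(iii) A Gaussian matrix with $m\le d$ satisfies $\|A\|_{op}\le3\sqrt{d/m}$ with high probability. By Theorem 3.6(b), the factor $1+\|A\|_{op}$ in (3.3) and the radius in Theorem 3.4 then have optimal order when $m\le d/2$ and the perturbation may depend on $A$. Theorem 3.6(c) shows that no decoder removes $n^{1/q-1/2}$ under the null space hypothesis of [1, Theorem 3.1] alone.

(iv) We have not optimized the dependence on $q$ and $\gamma$. For small $q$ our constants can exceed those of [1]. For $q<1$, all statements concern global minimizers.

## 4. Proofs of the main theorems

Given $v\in\mathbb R^n$, split the indices into blocks $T_0,T_1,\dots$ of size $s$, in order of decreasing $|v_i|$. The last block may be shorter. Then $\bar\sigma(v)=s^{1/2-1/q}\|v_{T_0^c}\|_q$. Define
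$$\alpha(v)=s^{1/2-1/q}\|v_{T_0}\|_q,\qquad N(v)=\sum_j\|v_{T_j}\|_2,\qquad Q(v)=\max\{\|v\|_2,\bar\sigma(v)\}.$$
Let $K=\{u:\bar\sigma(u)\le\alpha(u)\}$. A matrix has NSP$_q$ of order $s$ exactly when its kernel meets $K$ only at $0$.

Every entry on $T_{j+1}$ has magnitude at most $s^{-1/q}\|v_{T_j}\|_q$. Together with Hölder's inequality, this gives
$$\|v_{T_1}\|_2\le\alpha(v)\le\|v_{T_0}\|_2,\qquad\sum_{j\ge2}\|v_{T_j}\|_2\le\bar\sigma(v).\tag{4.1}$$
Hence
$$N(v)\le\sqrt2\|v\|_2+\bar\sigma(v)\le2.5\,Q(v).\tag{4.2}$$
For $u\in K$ we have $Q(u)=\|u\|_2$ and $N(u)\le3\|u\|_{(s)}$. We shall also use repeatedly that a seminorm bounded by $\Lambda\|\cdot\|_2$ on $\Sigma_s$ is bounded by $\Lambda N(\cdot)$ everywhere.

Finally, apply the triangle inequality for $\|\cdot\|_q^q$ on the $s$ largest coordinates of $x$ and on their complement. This gives
$$\|x+h\|_q^q-\|x\|_q^q\ge s^{1-q/2}\big(\bar\sigma(h)^q-\alpha(h)^q-2\bar\sigma(x)^q\big).\tag{4.3}$$

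The first lemma turns the qualitative definition of $\delta^*$ into a dimension-free estimate. It is a distance-to-infeasibility argument in the spirit of Renegar's condition number, whose role in sparse recovery is developed in [17].

**Lemma 4.1.** *Let $G$ be positive semidefinite, with $|\langle Gx,x\rangle-1|\le\delta\le\delta^*-\gamma$ for all unit $x\in\Sigma_k$. Then $\|Gu\|_{(k)}\ge\frac\gamma3\|u\|_2$ for all $u\in K$.*

*Proof.* Let $\|u\|_2=1$ and $t>\|Gu\|_{(k)}$. Put
$$G_t=G+tI,\qquad G'=G_t-\frac{G_tuu^*G_t}{\langle G_tu,u\rangle}.$$
Then $G'u=0$, and $G'$ is positive semidefinite by the Cauchy–Schwarz inequality.

For unit $x\in\Sigma_k$ we have $|\langle G_tu,x\rangle|\le2t$, while $\langle G_tu,u\rangle\ge t$. Therefore
$$1-\delta-3t\le\langle G'x,x\rangle\le1+\delta+t.$$
The matrix $(G')^{1/2}$ annihilates $u$, so it fails NSP$_q$. Hence $\delta^*\le\delta+3t$, which gives $t\ge\gamma/3$. Let $t$ decrease to $\|Gu\|_{(k)}$. ∎

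The next two lemmas apply to any $n\times n$ matrix $H$ and any $0<\gamma\le1$ such that
$$\|Hu\|_{(k)}\ge\tfrac\gamma4\|u\|_2\quad(u\in K),\qquad\|Hx\|_{(k)}\le3\|x\|_2\quad(x\in\Sigma_s).\tag{4.4}$$

**Lemma 4.2.** *Under (4.4), every $v\in\mathbb R^n$ satisfies at least one of*
$$\text{(I)}\ \ \bar\sigma(v)^q-\alpha(v)^q\ge\frac{q\gamma}{80}Q(v)^q,\qquad\text{(II)}\ \ \|Hv\|_{(k)}\ge\frac\gamma6Q(v).$$

*Proof.* If $v\in K$, then (II) holds. Otherwise normalize so that $Q(v)=1$, write $\alpha=\alpha(v)$ and $\bar\sigma=\bar\sigma(v)$, and suppose that (I) fails. Since $0<\alpha<\bar\sigma\le1$, the mean value theorem gives
$$\bar\sigma-\alpha\le(\bar\sigma^q-\alpha^q)/q<t,\qquad t:=\gamma/80.$$

The vector $u=v_{T_0}+(\alpha/\bar\sigma)v_{T_0^c}$ belongs to $K$. By (4.1),
$$\sum_j\|(v-u)_{T_j}\|_2\le(1-\alpha/\bar\sigma)(\alpha+\bar\sigma)\le2t.$$
Thus $\|v-u\|_2\le2t$ and $\|H(v-u)\|_{(k)}\le6t$. Moreover,
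$$\|u\|_2\ge\max\{\|v\|_2-2t,\ \alpha\}\ge\max\{\|v\|_2-2t,\ \bar\sigma-t\}\ge1-2t.$$
Consequently $\|Hv\|_{(k)}\ge\frac\gamma4(1-2t)-6t\ge\frac\gamma4-6.5\,t\ge\frac\gamma6$. ∎

**Lemma 4.3.** *Under (4.4), for every $b$, every minimizer $\widetilde x$ of (3.1) and every $x\in\mathbb R^n$,*
$$Q(\widetilde x-x)\le C_0\max\Big\{\bar\sigma(x),\ \frac7\gamma\|Hx-b\|_{(k)}\Big\},\qquad C_0=\Big(\frac{320}{q\gamma}\Big)^{1/q}.$$

*Proof.* Put $h=\widetilde x-x$, $\lambda=7/\gamma$ and $R=\|Hx-b\|_{(k)}$. We have $\|H\widetilde x-b\|_{(k)}^q\ge\|Hh\|_{(k)}^q-R^q$. Minimality and (4.3) therefore give
$$\bar\sigma(h)^q-\alpha(h)^q+\lambda^q\|Hh\|_{(k)}^q\le2\bar\sigma(x)^q+2\lambda^qR^q.$$
If $h$ satisfies (I), the left side is at least $\frac{q\gamma}{80}Q(h)^q$. If $h$ satisfies (II), we use $\alpha(h)\le Q(h)$ and find that the left side is at least
$$\big((7/6)^q-1\big)Q(h)^q\ge q\log(7/6)\,Q(h)^q\ge\frac{q\gamma}{80}Q(h)^q.$$
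In both cases, taking $q$th roots finishes the proof. ∎

**Proof of Theorem 3.1.** Write $E=\widetilde D-D$, $\Phi=A_0D$ and $\widetilde\Phi=A\widetilde D$. Put $\eta=\|E\|_{[k]}$ and $\xi=\|\widetilde\Phi-\Phi\|_{[k]}$. Then $\omega=\eta+\xi\le0.01$, since $\gamma\le1$.

*Step 1: The unperturbed matrix.* Let $G=\Phi^*\Phi+I-D^*D$. Since $D^*D$ is an orthogonal projection, $G$ is positive semidefinite. For $x\in\Sigma_k$,
$$\big|\langle Gx,x\rangle-\|x\|_2^2\big|=\big|\|A_0Dx\|_2^2-\|Dx\|_2^2\big|\le\delta\|x\|_2^2.$$
Related uses of the Parseval identity appear in [2,18].

Lemma 4.1 applies to $G$. Also, $\|\Phi\|_{[k]}$ and $\|G^{1/2}\|_{[k]}$ are at most $\sqrt2$, so (2.1) gives
$$\|Gw\|_{(k)}\le\sqrt2\|G^{1/2}w\|_2\quad(w\in\mathbb R^n),\qquad\|Gx\|_{(k)}\le2\|x\|_2\quad(x\in\Sigma_k).\tag{4.5}$$
In particular, $G$ satisfies (4.4).

*Step 2: The perturbed matrix satisfies (4.4).* For unit $x,x'\in\Sigma_k$,
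$$\begin{aligned}|\langle(H-G)x,x'\rangle|&\le|\langle\widetilde\Phi x,\widetilde\Phi x'\rangle-\langle\Phi x,\Phi x'\rangle|+|\langle\widetilde Dx,\widetilde Dx'\rangle-\langle Dx,Dx'\rangle|\\&\le(2\sqrt2+\xi)\xi+(2+\eta)\eta\le3\omega.\end{aligned}$$
With (4.5), this proves the second inequality in (4.4). For $u\in K$, Lemma 4.1 and (4.2) give
$$\|Hu\|_{(k)}\ge\tfrac\gamma3\|u\|_2-3\omega N(u)\ge\big(\tfrac13-0.075\big)\gamma\|u\|_2\ge\tfrac\gamma4\|u\|_2.$$

*Step 3: The residual at the true coefficients.* Put $x_0=D^*z_0$ and
$$\mathcal E=\|y-A_0z_0\|_2+\bar\sigma(x_0)+\omega\|z_0\|_2.$$
Since $\|x_0\|_2=\|z_0\|_2$, (4.2) gives
$$\omega N(x_0)\le\sqrt2\,\omega\|z_0\|_2+0.01\,\bar\sigma(x_0)\le\sqrt2\,\mathcal E.\tag{4.6}$$
From $\widetilde Dx_0=z_0+Ex_0$ we obtain
$$Hx_0-b=\widetilde\Phi^*(\widetilde\Phi x_0-y)-E^*z_0-\widetilde D^*Ex_0.$$
Here $\|\widetilde\Phi\|_{[k]}\le1.5$ and $\|\widetilde D\|_{[k]}\le1.01$. Furthermore,
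$$\|\widetilde\Phi x_0-y\|_2\le\|y-A_0z_0\|_2+\xi N(x_0),\qquad\|Ex_0\|_2\le\eta N(x_0).$$
By (2.1) and (4.6),
$$\|Hx_0-b\|_{(k)}\le1.5\|y-A_0z_0\|_2+1.5\,\omega N(x_0)+\omega\|z_0\|_2\le4\mathcal E.$$

*Step 4: The signal error.* Let $h=\widetilde x-x_0$. Lemma 4.3 yields $Q(h)\le28C_0\mathcal E/\gamma$. Since $\widetilde z-z_0=Dh+Eh+Ex_0$,
$$\|\widetilde z-z_0\|_2\le\|h\|_2+\eta N(h)+\eta N(x_0)\le1.025\,Q(h)+\sqrt2\,\mathcal E\le\frac{30C_0}{\gamma}\mathcal E.\qquad∎$$

**Proof of Corollary 3.2.** With the stated probability, $A$ has the $[D\ \ \widetilde D-D]$-RIP of order $2s$ with constant $1/5$. By Section 2.2, $1/5\le1/\sqrt2-1/2\le\delta^*-\gamma$. Taking $A_0=A$, we get $\omega\le(1+\sqrt{1.2})\eta\le2.1\eta\le\gamma/100$. Theorem 3.1 applies. ∎

**Proof of Theorem 3.3.** Note that $\kappa\ge1$. The hypotheses give
$$\|AF\|_{[s]}\le1.03\kappa,\qquad\|A\widetilde D\|_{[s]}\le1.04,\qquad\|\widetilde D\|_{[s]}\le1.01.$$
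Let $x,x'\in\Sigma_s$ be unit vectors. On the span of $Fx$ and $Dx'$, the quadratic form of $A^*A-I$ has norm at most $1/(20\kappa)$. Hence $|\langle(A^*A-I)Fx,Dx'\rangle|\le0.05$. Next,
$$\langle(H-I)x,x'\rangle=\langle(A^*A-I)Fx,Dx'\rangle+\langle(A^*A-I)E'x,\widetilde Dx'\rangle+\langle(A^*A-I)Fx,Ex'\rangle.$$
The last two terms total at most $1.04\,\omega$ in absolute value. Thus $\|(H-I)x\|_{(s)}\le0.07$. For $u\in K$ it follows that
$$\|Hu\|_{(s)}\ge\|u\|_{(s)}-0.07N(u)\ge(\tfrac13-0.07)N(u)\ge\tfrac14\|u\|_2.$$
So (4.4) holds with $k=s$ and $\gamma=1$.

Define $x_0$, $h$ and $\mathcal E$ as in the previous theorem, with $A_0=A$. Since $\|x_0\|_2\le\|z_0\|_2$, (4.6) remains valid. From $Fx_0=z_0$ we get
$$Hx_0-b=\widetilde D^*A^*(Az_0-y+AE'x_0)-E^*z_0-\widetilde D^*E'x_0.$$
Therefore
$$\|Hx_0-b\|_{(s)}\le1.04\big(\|y-Az_0\|_2+\omega N(x_0)\big)+\omega\|z_0\|_2\le4\mathcal E,$$
and Lemma 4.3 gives $Q(h)\le28C_0\mathcal E$. Finally, $\widetilde F\widetilde x-z_0=Fh+E'h+E'x_0$ has norm at most $(\kappa+0.025)Q(h)+\sqrt2\,\mathcal E\le30\kappa C_0\mathcal E$. ∎

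**Proof of Theorem 3.4.** Let $G$ and $\Phi$ be as in Step 1 above, with $A_0=A$. Put $E=\widetilde D-D$ and $\eta=\|E\|_{op}$.

*Step 1: The null space property.* For every $w$,
$$\|G^{1/2}w\|_2^2=\|ADw\|_2^2+\|(I-D^*D)w\|_2^2\le L^2\|w\|_2^2.$$
Given $h\in\mathbb R^d$, put $v=\widetilde D^*h$. Then $\|v\|_2\ge0.95\|h\|_2$ and $Gv=\Phi^*Ah+GE^*h$. By (2.1) and (4.5),
$$\|Gv\|_{(k)}\le\sqrt2\|Ah\|_2+\sqrt2L\eta\|h\|_2\le\sqrt2\|Ah\|_2+\tfrac\gamma{12}\|v\|_2.\tag{4.7}$$
If $Ah=0$ and $h\ne0$, Lemma 4.1 shows that $v\notin K$. This is the $\widetilde D$-NSP$_q$.

*Step 2: The error bound.* Take $h=\widetilde z-z$, so that $\|Ah\|_2\le2\epsilon$. Minimality and (4.3) give
$$\bar\sigma(v)^q-\alpha(v)^q\le2\bar\sigma(\widetilde D^*z)^q.$$
Apply Lemma 4.2 to $G$ and $v$. In case (I), $Q(v)\le(160/(q\gamma))^{1/q}\bar\sigma(\widetilde D^*z)$. In case (II), (4.7) gives $Q(v)\le24\sqrt2\,\epsilon/\gamma$. The bound follows from $\|h\|_2\le Q(v)/0.95$.

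*Step 3: Deduction of (1.2).* As in [1], choose $w$ with $Aw=(B-A)z_0$ and $\|w\|_2\le\|(A-B)z_0\|_2/\nu_A$. Then $z=z_0+w$ is feasible. Since $\widetilde D^*z=D^*z_0+E^*z_0+\widetilde D^*w$,
$$\bar\sigma(\widetilde D^*z)\le2^{1/q}\Big(\bar\sigma(D^*z_0)+(n/s)^{1/q-1/2}\big(\eta\|z_0\|_2+2\|w\|_2\big)\Big).$$
Combine this with Step 2 and $\|\widetilde z-z_0\|_2\le\|\widetilde z-z\|_2+\|w\|_2$. ∎

**Proof of Theorem 3.5.** (a) As in the examples of Davies and Gribonval [11], we use a one-dimensional kernel. Split $\{2,\dots,n\}$ into $J_1$ of size $\ell$ and $J_2$ of size $r=n-\ell-1$. Then $r\ge n/2\ge2\ell$. Put
$$\tau=(2\ell/r)^{1/q}\le1,\qquad v=\mathbf 1_{J_1}+\tau\mathbf 1_{J_2},\qquad f=r^{-1/2}\mathbf 1_{J_2}.$$
Let the rows of $A$ be an orthonormal basis of $v^\perp$. Then $\delta_k(A)=\|v\|_{(k)}^2/\|v\|_2^2\le k/\ell\le\delta$.

Take $\widetilde D^*=I+\eta fe_1^*$ and $B=A(I+\zeta fe_1^*)$. The feasible points are $z=e_1+\zeta f+tv$ with $t\in\mathbb R$, and $\widetilde D^*z=e_1+(\eta+\zeta)f+tv$. With $t_0=-(\eta+\zeta)/(\tau\sqrt r)$, the objective is
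$$1+\ell|t|^q+2\ell|t-t_0|^q\ge1+\ell|t_0|^q+\ell|t-t_0|^q.$$
Equality holds at $t_0$, which is therefore the unique minimizer. The error on $J_1$ alone is
$$\sqrt\ell\,|t_0|=2^{-1/q}(r/\ell)^{1/q-1/2}(\eta+\zeta).$$

(b) Let the columns of $D$ be $e_1,\dots,e_{d-1}$ followed by $r$ copies of $r^{-1/2}e_d$. Form $\widetilde D$ by adding $\eta r^{-1/2}e_1$ to half of these copies and subtracting it from the other half. Then $\|\widetilde D-D\|_{op}=\eta$. One of $|z_d\pm\eta z_1|$ is at least $\eta|z_1|$, so
$$\|\widetilde D^*z\|_q^q\ge\tfrac12r^{1-q/2}\eta^q|z_1|^q\qquad(z\in\mathbb R^d).$$

By Gaussian concentration and the singular value estimates in [10, Theorem II.13], two events hold together with probability at least $1-2e^{-m/8}$. First, $\|Ae_1\|_2\le2$. Second, the $m\times4m$ matrix formed by columns $2,\dots,4m+1$ of $A$ has least singular value at least $1/2$.

On these events there is a vector $u$ supported on those columns with $Au=Ae_1$ and $\|u\|_2\le4$. It is feasible for every $\epsilon\ge0$, and $\|\widetilde D^*u\|_q^q\le4^q(4m)^{1-q/2}$. Hence every minimizer satisfies
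$$|\widetilde z_1|\le2^{2+1/q}(4m/r)^{1/q-1/2}/\eta\le\tfrac12.\qquad∎$$

**Proof of Theorem 3.6.** If two signals produce the same data, a decoder misses one of them by at least half their distance. Each part exhibits such a pair.

(a) Use $U=I$ and a rotation $U$ in a plane containing $z_0$ with $\|U-I\|_{op}=t$. For the rotation, $\|Uz_0-z_0\|_2=t\|z_0\|_2$. In both cases $(AU^*)(UD)=AD$ and $(UD)^*Uz_0=D^*z_0$, and $\omega=\|D-UD\|_{[k]}\le t$.

(b) Let $P$ be the orthogonal projection onto the row space of $A$. Its trace is at most $m$, so $\|Pe_j\|_2^2\le m/d\le1/2$ for some $j$. Put
$$h=(I-P)e_j,\qquad t=\eta\sqrt{d/m}\le1,\qquad z'=e_j+th.$$
Then $Az'=Ae_j$, $\|z'-e_j\|_2\ge t/\sqrt2$ and $\|z'\|_2\le2$.

We have $\langle z',e_j\rangle\ge1$. Since $z'=(1+t)e_j-tPe_j$, the component of $z'$ orthogonal to $e_j$ has norm at most $\eta$. So a plane rotation $U$ with $\|U-I\|_{op}\le\eta$ maps $e_j$ to $z'/\|z'\|_2$. The pairs $(D,z_0)=(I,e_j)$ and $(U,z')$ produce the same data. For one of them the error is at least $t/(2\sqrt2)\ge t\|z_0\|_2/6$.

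For the last assertion, take $\widetilde D^*=I+Pe_jh^*/\|h\|_2^2$. Then $\|\widetilde D-I\|_{op}\le\sqrt{2m/d}$, $Ah=0$ and $\widetilde D^*h=e_j$.

(c) Let $\widetilde D$ consist of $e_1$ and $r$ copies of $r^{-1/2}e_2$. Put
$$\tau=4^{1/q}r^{1/2-1/q}<1,\qquad A=(1+\tau^2)^{-1/2}(-\tau,\ 1).$$
The kernel of $A$ is spanned by $(1,\tau)$.

For $\tau'\ge\tau$, the vector $\widetilde D^*(1,\tau')$ has one entry equal to $1$ and $r$ equal entries whose $q$th powers sum to some $W\ge4$. Any $s$ entries contribute at most $1+W/4\le W/2$ to its $\ell^q$ mass, and the others contribute at least $3W/4$. The ratio is thus at most $2/3$.

Let $0<\rho\le\tau$ and $t=\rho/(2\tau)\le1/2$. The data $(Ae_1,A,\widetilde D)$ arise from $z_0=e_1$ with no errors at all. They also arise in each of the following ways.

- *Noise only.* Take $z_0=(1-t)e_1$ and $e=tAe_1$, so that $\|e\|_2\le\rho$.
- *Matrix error only.* Take $z_0=(1-t)e_1$ and $B=A+\frac t{1-t}Ae_1e_1^*$, so that $\|A-B\|_{op}\le\rho$.
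- *Dictionary error only.* Take $z_0=(1-t,-t\tau)$ and $D=U\widetilde D$, where $U$ rotates $e_1$ to the direction of $z_0$.

In the third case, the rotation angle $\theta$ satisfies $\tan\theta\le\rho\le\tau<1$. Thus $\|D-\widetilde D\|_{op}\le\rho$, and $U^*(1,\tau)$ is a positive multiple of $(1,\tau')$ for some $\tau'\ge\tau$. The null space constant is therefore at most $2/3$ in all cases.

Each alternative signal has norm at most $1$, has a $1$-sparse coefficient vector, and lies at distance at least $t$ from $e_1$. For each of the three pairs, the decoder's error on one member is at least
$$t/2=4^{-1-1/q}r^{1/q-1/2}\rho.\qquad∎$$
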